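# Generalization error of gradient methods in high-dimensional perceptrons: Which losses can be trained to the Bayes error?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron teacher labels $n=\alpha d$ Gaussian inputs in dimension $d\to\infty$. Aubin, Krzakala, Lu and Zdeborová ranked the square, hinge and logistic losses by the error of their regularized minimizers, and the logistic loss came first, slightly above the Bayes error. We keep the loss and free the optimizer: what is the smallest error that any method built on the gradient of a given loss can reach in a number of steps independent of $d$?

First, we compute this error exactly. Convex Lipschitz classification losses fall into two classes. The class of the hinge loss attains the error of Bayes approximate message passing. The class of the logistic loss obeys a new recursion on three scalars.

Secondly, the ranking reverses under label noise. For every noisy teacher in our model other than a logistic one, the best logistic error jumps *upwards* at a finite $\alpha$. With randomly flipped labels it decays as $\alpha^{-1/2}$, while the hinge loss attains $O(\alpha^{-1})$.

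Third, plain gradient descent with a deterministic schedule of learning rates and weight decays approaches all these optima. For the noiseless teacher it therefore approaches the Bayes error at every $\alpha$, with the unmodified logistic or hinge loss.

## 1 Introduction

High-dimensional asymptotics usually judge a loss function by its minimizer. For the teacher-student perceptron, Aubin, Krzakala, Lu and Zdeborová [1] found in this way that ridge regression is poor, that the hinge loss is good, and that tuned logistic regression misses the Bayes error by a tiny amount. They closed the remaining gap by designing another loss.

A training algorithm, however, uses a loss only through its gradient, and it need not stop at a minimizer. Early stopping, momentum and varying weight decay all produce other classifiers. This raises two questions. Can the gap be closed by training differently on the same loss? Is there a floor, specific to the loss, that no optimizer can pass? We determine this floor and show how to reach it.

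**Synthetic data model —** The matrix $X\in\mathbb R^{n\times d}$ has i.i.d. $\mathcal N(0,1/d)$ entries, the teacher is an independent $w^\star\sim\mathcal N(0,I_d)$, and $n/d\to\alpha\in(0,\infty)$. Given $X$ and $w^\star$, the labels $y_\mu=\pm1$ are independent with means $\psi(s_\mu)$, where $s=Xw^\star$. The link $\psi:\mathbb R\to[-1,1]$ is odd, nondecreasing and not identically zero.

Examples are the *sign* teacher of [1], the *flipped* teacher $\psi=(1-2p)\,\mathrm{sign}$ with $0<p<1/2$, the probit teacher, and the *logistic* teachers $\psi(s)=\tanh(\beta_0s)$. For $s\sim\mathcal N(0,1)$, set
$$\kappa=\mathbb E[s\psi(s)]>0,\qquad \Delta=1-\mathbb E\,\psi(s)^2 .$$
The noise level $\Delta$ vanishes only for the sign teacher. We measure a student by
$$e_{\rm g}(w)=\frac1\pi\arccos\frac{w\cdot w^\star}{\|w\|\,\|w^\star\|},$$
the probability that it disagrees with the noiseless teacher on a new input.

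**Gradient methods —** Let $A=\mathrm{diag}(y)X$. A loss $\ell$ defines the training risk $\mathcal L(w)=\sum_\mu\ell((Aw)_\mu)$, with gradient $\nabla\mathcal L(w)=A^\top\ell'(Aw)$. At a kink, $\ell'$ is the mean of the one-sided derivatives.

A *gradient method* is a finite list of instructions that does not depend on $d$. Each instruction creates a vector of $\mathbb R^d$ in one of three ways:

1. it draws an independent standard Gaussian vector;
2. it applies a continuous function of at most linear growth, coordinate by coordinate, to earlier vectors;
3. it evaluates $\nabla\mathcal L$ at an earlier vector.

This covers momentum, averaging, coordinatewise adaptive steps and proximal steps for separable convex penalties. The instructions may depend on $\alpha$ and $\psi$.

The output $w$ must satisfy $\|w\|^2/d\not\to0$. We will see that $e_{\rm g}(w)$ then converges in probability to a constant, the error of the method. Our object is
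$$e_\ell(\alpha)=\text{the infimum of the errors of all gradient methods for }\ell .$$

**Related works —** The Bayes error was established in [2]. Losses with optimal minimizers were designed in [1, 3, 4, 5]. With small steps, gradient descent on the logistic loss of separable data tends to the max-margin direction [6], which is not Bayes-optimal [1]. Dynamical mean-field theory describes any one given algorithm [7, 8].

The closest result is due to Celentano, Montanari and Wu [9] (see also [10]): no first-order method improves on Bayes approximate message passing (AMP). Their bound is the same for every loss, and the method attaining it uses nonlinearities tailored to the teacher. Our lower bound for the hinge class is theirs. Our bound for the logistic class is strictly stronger beyond a threshold, and it is tight.

The logistic loss sees the labels only through $X^\top y$. Patrini et al. [11] studied the losses with this property under the name *linear-odd*. That this statistic determines separable labels goes back to Chow [12], and Montanari [13] showed that passing to a sufficient statistic can have a computational cost. Recovering independent signs from $X^\top y$ is the CDMA detection problem [14], whose decoding transition is of the same nature as ours.

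Gradient descent can simulate other algorithms when the model is designed for that purpose [15], and full-batch methods lose to stochastic ones on specially built convex problems [16]. Here the model and the loss are the standard ones. Our proofs use Gaussian conditioning [17, 18] in the orthogonalized form of [10], the saturation idea of control theory [19], and a duality argument in the style of [20].

**Main contributions —** Sec. 2 gives $e_\ell(\alpha)$ for the square loss and for all convex Lipschitz losses that are regular at the origin. Sec. 3 determines when the logistic loss is optimal, proves that more data can hurt it under the best possible training, and computes its rate. Sec. 4 shows that scheduled gradient descent attains $e_\ell$, and that mini-batches remove the barrier for the logistic loss. All proofs are in the supplementary material (SM).

## 2 Main technical results

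**Definition 2.1.** A loss is *admissible* if it is convex, Lipschitz and not affine, with $\ell'(0)<0$ and $|\ell'(z)-\ell'(0)|\le C|z|$. It is of *logistic type* if $\ell(z)-\ell(-z)$ is linear, and of *hinge type* otherwise.

The loss $\log(1+\mathrm e^{-z})$ is of logistic type, and $\max(0,1-z)$ is of hinge type. The square loss $\frac12(1-z)^2$ is treated separately.

The answer is expressed through a scalar channel. For $q\in[0,1)$ let $V=1-q$. Take independent $\omega\sim\mathcal N(0,q)$ and $z,g\sim\mathcal N(0,1)$, and a label $y$ with conditional mean $\psi(s)$, where $s=\omega+\sqrt Vz$. With $\psi_V(\omega)=\mathbb E_z\psi(\omega+\sqrt Vz)$, define
$$\mathcal Z(y,\omega,V)=\frac{1+y\psi_V(\omega)}2,\qquad f_{\rm out}=\partial_\omega\log\mathcal Z,\qquad S=f_{\rm out}(y,\omega,V),\qquad I(q)=\mathbb E S^2 .$$
Let $q_{\rm amp}$ and $q_{\rm sq}$ be the smallest solutions in $(0,1)$ of, respectively,
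$$\frac q{1-q}=\alpha I(q),\qquad\qquad \frac q{1-q}=\frac{\alpha\kappa^2}{1-\kappa^2q}.\tag{1}$$

For the logistic class the label is hidden. Given a state $(q,\beta,\tau)$, one observes only
$$O=\big(\omega+\beta Vy,\ \ g+\sqrt\tau\,y\big).$$
The next state $(q',\beta',\tau')$ is defined by
$$\begin{gathered}
\varepsilon=\mathbb E\,\mathrm{Var}(y\mid O),\qquad K=\mathbb E\big(\mathbb E[S\mid O]\big)^2,\qquad \beta'=\frac{\mathbb E\,\mathrm{Cov}(S,y\mid O)}{\varepsilon},\\
J=K+\varepsilon\beta'^2,\qquad q'=\frac{\alpha J}{1+\alpha J},\qquad \tau'=\frac K{\alpha\varepsilon J}.
\end{gathered}\tag{2}$$
Start from $(0,0,0)$, and write $\varepsilon_t,K_t,J_t$ for the values at the state $(q_t,\beta_t,\tau_t)$.

**Theorem 2.2 (Best error of gradient methods).** *Along (2), $q_t$ increases to a limit $q_{\log}\in[q_{\rm sq},q_{\rm amp}]$ and $\varepsilon_t$ decreases to a limit $\varepsilon_\infty$. With $e_\bullet=\frac1\pi\arccos\sqrt{q_\bullet}$,*
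$$e_\ell(\alpha)=\begin{cases}e_{\rm sq}(\alpha)&\text{for the square loss},\\ e_{\log}(\alpha)&\text{for every loss of logistic type},\\ e_{\rm amp}(\alpha)&\text{for every loss of hinge type}.\end{cases}$$

The lower bounds are proved in SM II and the upper bounds in SM IV. The recursion has a simple meaning. A method trained on the logistic loss must infer the training labels from $X^\top y$ while it learns $w^\star$, and $\varepsilon_t$ is its mean squared error on these labels.

**Bayes-optimal baseline —** The Bayes error is $e_{\rm bayes}=\frac1\pi\arccos\sqrt{q_{\rm b}}$, where $q_{\rm b}$ solves the first equation of (1); see [2] and [1, Thm. 2.4]. If $1+\psi$ is log-concave, that equation has only one solution (Lemma I.1). Hence $e_{\rm amp}=e_{\rm bayes}$ for the sign, probit and logistic teachers.

## 3 Generalization errors

**Square loss —** The number $q_{\rm sq}$ is the squared cosine achieved by ridge regression at $\lambda=\kappa^{-2}-1$. For the sign teacher this is $\pi/2-1\simeq0.5708$, the optimal value found in [1]. So no gradient method for the square loss improves on tuned ridge regression.

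**Logistic loss —** Call $\alpha$ *decodable* if $\varepsilon_\infty=0$.

**Theorem 3.1 (When the logistic loss is optimal).** *One has $e_{\log}(\alpha)=e_{\rm amp}(\alpha)$ if and only if $\alpha$ is decodable or the teacher is logistic. Every $\alpha<2$ is decodable. For the sign teacher, every $\alpha$ is decodable.*

With noise, decoding eventually fails, and it fails abruptly.

**Theorem 3.2 (More data can hurt).** *Let the teacher be noisy and not logistic, and let $\alpha_c$ be the supremum of the decodable values. Then $2\le\alpha_c\le\mathrm e/\Delta$, and $e_{\log}(\alpha)>e_{\rm amp}(\alpha)$ for all $\alpha\ge\alpha_c$. Moreover,*
$$\liminf_{\alpha\uparrow\alpha_c}e_{\log}(\alpha)<e_{\log}(\alpha_c).$$
*If $1+\psi$ is log-concave, as for the probit teacher, the left side is also strictly smaller than $\liminf_{\alpha\downarrow\alpha_c}e_{\log}(\alpha)$.*

The interpolation peak of ridge regression disappears when the penalty is tuned [1, 21]. This jump remains after optimizing over all gradient methods.

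**Generalization rates at large $\alpha$ —**

**Theorem 3.3 (Rates).** *For every noisy teacher, as $\alpha\to\infty$,*
$$e_{\log}(\alpha)\sim\frac1\pi\sqrt{\frac{\Delta}{\kappa^2\alpha}} .$$
*In particular, for the flipped teacher,*
$$e_{\log}(\alpha)\sim\frac1{1-2p}\sqrt{\frac{2p(1-p)}{\pi\alpha}},\qquad\text{whereas}\qquad e_{\rm amp}(\alpha)\le\frac{\pi}{2\sqrt2\,(1-2p)^2\,\alpha}.$$

The authors of [1] asked what separates the rate $\alpha^{-1}$ from the rate $\alpha^{-1/2}$. For optimally trained admissible losses and flipped labels, the criterion is exact: the fast rate is attainable if and only if $\ell(z)-\ell(-z)$ is not linear.

## 4 Reaching Bayes optimality

The optimal methods behind Theorem 2.2 store many vectors and use nonlinearities unrelated to $\ell$. Neither feature is needed. Consider gradient descent on the regularized objective of [1], with two hyper-parameters that vary in time:
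$$w_0=0,\qquad w_{t+1}=w_t-\eta_t\big(\nabla\mathcal L(w_t)+\lambda_tw_t\big),\qquad \eta_t>0,\ \ \lambda_t\ge0.\tag{3}$$
A *schedule* is a finite sequence $(\eta_t,\lambda_t)$ that depends neither on the data nor on $d$.

**Theorem 4.1 (Schedules suffice).** *Let $\ell$ be admissible or the square loss. For every $\alpha$, $\psi$ and $\delta>0$, there is a schedule whose last iterate has error at most $e_\ell(\alpha)+\delta$.*

Together with Theorems 2.2 and 3.1, this answers our first question.

**Corollary 4.2.** *For the sign teacher and every $\alpha$, scheduled gradient descent on any admissible loss, in particular the logistic or hinge loss, comes arbitrarily close to the Bayes error.*

The barrier of Sec. 3 belongs to full-batch training. Split the samples into $k$ fixed blocks of asymptotically equal size, and let the steps of (3) use the gradients of the blocks in cyclic order.

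**Theorem 4.3 (Mini-batches).** *For the logistic loss, any teacher and any integer $k>\alpha/2$, scheduled mini-batch descent reaches error at most $e_{\rm amp}(\alpha)+\delta$, with probability tending to one, for any given $\delta>0$.*

With flipped labels, mini-batch descent thus attains $O(\alpha^{-1})$ on a loss for which every full-batch gradient method is limited to order $\alpha^{-1/2}$.

**Limitations —** Our schedules are long and contain steps with $\eta_t\lambda_t>2$. They establish what is attainable and are not meant for practice. As in [9], the lower bounds concern a number of steps fixed before $d\to\infty$. Some restriction is unavoidable, since $X$ and $X^\top y$ determine $y$ almost surely. We do not prove that the decodable values form an interval.

# Supplementary material

Sec. I collects facts on the scalar channel and the state evolution. Sec. II proves the lower bounds, Sec. III analyzes the recursion (2), and Sec. IV constructs the schedules. "Whp" means with probability tending to one. We use throughout that $\|X\|_{\rm op}\le2+\sqrt\alpha$ whp.

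## I Definitions and notations

### I.1 The scalar channel

**Lemma I.1.**

1. *The function $f_{\rm out}$ is continuous, $f_{\rm out}(y,\omega,V)=yf_{\rm out}(1,y\omega,V)$, and $|f_{\rm out}|\le C(1+|\omega|)$ locally uniformly in $V>0$. Also $\mathbb ES^4\le3/V^2$.*
2. *The function $I$ is continuous and nondecreasing on $[0,1)$, $I(0)=\kappa^2$, and $VI(q)\to0$ as $q\to1$.*
3. *If $1+\psi$ is log-concave, $VI(q)$ is nonincreasing in $q$.*

*Proof.* (1) The symmetry holds because $\psi$ is odd. Gaussian integration by parts gives $S=\mathbb E[z\mid y,\omega]/\sqrt V$, hence the moment bound.

The squared mean of a law is at most twice its relative entropy with respect to $\mathcal N(0,1)$. The law of $z$ given $(y,\omega)$ has relative density at most $1/\mathcal Z$, so $Vf_{\rm out}^2\le2\log(1/\mathcal Z)$. The growth bound follows from $\mathcal Z\ge\frac12\mathbb P(z>|\omega|/\sqrt V)$.

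(2) Continuity follows by dominated convergence. At $q=0$ one has $S=\kappa y$. Let $\omega$ be a Brownian motion in the time $q$. Then $\mathcal Z$ and $\partial_\omega\mathcal Z$ are martingales, and Itô's formula applied to $\sum_y(\partial_\omega\mathcal Z)^2/\mathcal Z$ gives
$$I'(q)=\mathbb E(\partial_\omega f_{\rm out})^2\ge0 .$$
The entropy bound above gives $VI\le2[H(y\mid\omega)-H(y\mid s)]$. This tends to zero, since $\psi_V(\omega)\to\psi(s)$ in probability.

(3) We have $-\partial_\omega f_{\rm out}=1/V-\mathrm{Var}(s\mid y,\omega)/V^2\le1/V$. This quantity is nonnegative by Prékopa's theorem, and its mean is $I$. Thus $I'\le I/V$. ∎

The first equation of (1) reads $q=\alpha VI(q)$. By (2) of the lemma, it has a smallest solution in $(0,1)$, which is the increasing limit of the iteration $q\mapsto\alpha I(q)/(1+\alpha I(q))$ started at $0$. Each iterate is continuous and nondecreasing in $\alpha$, so $q_{\rm amp}$ is nondecreasing and left-continuous. Under (3) the solution is unique, and hence continuous in $\alpha$.

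### I.2 Programs

A *program* handles weight vectors in $\mathbb R^d$ and sample vectors in $\mathbb R^n$. In finitely many steps it may draw Gaussian weight vectors, multiply by $X$ or $X^\top$, and apply *regular* functions coordinatewise on either side. Regular means Borel, of at most linear growth, and almost everywhere continuous for the limiting law of the arguments, which Lemma I.2 provides step by step.

We distinguish three modes:

- *informed*: the vector $y$ is available;
- *blind*: $X^\top y$ is available, but $y$ is not;
- *linear*: blind, with only linear functions on the sample side.

**Lemma I.2 (State evolution).** *The joint empirical law of $w^\star$ and the weight vectors converges in probability in the Wasserstein distance $W_2$. So does that of $s$, $y$ and the sample vectors. Denote the limiting random variables by the same letters, with the $L^2$ inner product.*

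*Let $\mathcal U$ be the span of $w^\star$ and the variables multiplied so far by $X$. Let $\mathcal F$ be the span of $y$ and those multiplied by $X^\top$. There are linear isometries $\omega$ on $\mathcal U$ and $\xi$ on $\mathcal F$, onto centered Gaussian families, with $s=\omega[w^\star]$ and*
$$Xu=\omega[u]+\alpha^{-1/2}\xi^*(u),\qquad X^\top f=\sqrt\alpha\,\xi[f]+\alpha\,\omega^*(f)\qquad(u\in\mathcal U,\ f\in\mathcal F).\tag{4}$$
*Here $\xi^*(u)\in\mathcal F$ and $\omega^*(f)\in\mathcal U$ are given by the adjoints. When a direction orthogonal to the earlier ones enters $\mathcal U$ or $\mathcal F$, its image is independent of all earlier variables on that side.*

*Proof.* This is the conditioning argument of [17, 18, 10]. For $w^\star,s,y$ the claim is the law of large numbers. Regular functions preserve $W_2$ convergence, by continuous mapping and uniform integrability. So does appending an independent Gaussian vector.

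Suppose $u$ is to be multiplied by $X$. After subtracting a deterministic combination of earlier vectors, we may assume that its limit is orthogonal to $\mathcal U$.

If this limit is zero, then $\|Xu\|/\sqrt n\to0$. We replace $Xu$ by zero and do not condition on it. By regularity, this changes all later vectors by $o(1)$ in normalized norm.

Otherwise, condition on all earlier vectors. This imposes linear constraints on $X$, and the block of $X$ orthogonal to the multiplied vectors on both sides is still Gaussian. Let $(f_i)$ be sample vectors whose limits form an orthonormal basis of $\mathcal F$. Then
$$Xu=\sum_i\frac{u\cdot X^\top f_i}{n}\,f_i+\frac{\|u\|}{\sqrt d}\,g+o(1),$$
with $g$ a fresh standard Gaussian vector. By (4) for $f_i$, and because $u\perp\mathcal U$, the coefficient of $f_i$ tends to $\alpha^{-1/2}\langle u,\xi[f_i]\rangle$. This is (4) for $u$.

Multiplication by $X^\top$, beginning with $X^\top y$, is symmetric. Earlier instances of (4) persist, since each new Gaussian is independent of the earlier variables. ∎

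If $u\in\mathcal U$ is nonzero, the variable $Xu$ has a density. Indeed, expand $u$ in the successive orthogonal directions: the last one present contributes an independent Gaussian.

Now $\ell'$ has countably many discontinuities, none at $0$. Applying it to $\pm Xu$ or to $yXu$ is therefore regular, and every gradient method is an informed program.

For a loss of logistic type, $h=\ell'-\ell'(0)$ is odd, so
$$\nabla\mathcal L(w)=\ell'(0)\,X^\top y+X^\top h(Xw),$$
and the program is blind. For the square loss, $\nabla\mathcal L(w)=X^\top Xw-X^\top y$, and the program is linear.

## II Proof of the lower bounds

Let $q_0=0$ and $q_{t+1}=\alpha J_t/(1+\alpha J_t)$. Here $J_t=I(q_t)$ in the informed mode, $J_t=\kappa^2/(1-\kappa^2q_t)$ in the linear mode, and $J_t$ is given by (2) in the blind mode.

**Proposition II.1.** *In each mode $q_t$ is nondecreasing, and the following hold.*

1. *Every weight variable $w$ of a program satisfies $\langle w,w^\star\rangle\le\|w\|\sup_t\sqrt{q_t}$.*
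2. *For each $t$, some program produces $m_t$ with $\langle m_t,w^\star\rangle=\|m_t\|^2=q_t$. Its weight vectors are obtained from earlier ones by linear combinations and by operations*
$$A^\top\varphi(Au_1,\dots,Au_k),\tag{5}$$
*with $\varphi$ continuous and of at most linear growth. In the blind mode $\varphi-\varphi(0)$ is odd, and in the linear mode it is linear.*

*Proof.* The plan is to add instructions to an arbitrary program until it follows the stated recursion exactly. Adding instructions does not change the program's own vectors.

Arrange the program in rounds $t=0,1,\dots$. In each round, finitely many available sample vectors are multiplied by $X^\top$, and then finitely many available weight vectors are multiplied by $X$. The product $X^\top y$ is formed in round $0$.

At the start of round $t$, let $\mathcal S_t$ be the $\sigma$-field of the available sample variables. Let $\mathcal U_t$ be the span of the weight variables multiplied by the program, so that $\mathcal U=\mathcal U_t+\mathbb Rw^\star$. Let $m_t$ be the projection of $w^\star$ on $\mathcal U_t$. Assume inductively that $\|m_t\|^2=q_t<1$, and put
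$$V_t=1-q_t,\qquad\omega_t=\omega[m_t],\qquad S_t=f_{\rm out}(y,\omega_t,V_t).$$

**Weight side.** Consider $\mathcal F$ after the first half of round $t$. By (4), each $f\in\mathcal F$ is a function of $y$ and $\omega[\mathcal U_t]$. Modulo $\mathcal U_t$ we have $\omega^*(f)=b(f)w^\star$, where
$$b(f)=\frac{\langle f,\omega[w^\star-m_t]\rangle}{V_t}=\langle f,S_t\rangle .$$
The last equality uses $\mathbb E[s-\omega_t\mid y,\omega[\mathcal U_t]]=V_tS_t$. Since $w^\star\notin\mathcal U_t$, the coefficient $b(f)$ of an older $f$ does not change with $t$. In particular $b(y)=\kappa$.

Let $\mathcal W$ be the $\sigma$-field of the weight variables now available. By (4) and induction, it is generated by the independent Gaussian draws and by
$$G[f]=\alpha b(f)\,w^\star+\sqrt\alpha\,\xi[f],\qquad f\in\mathcal F .$$
Let $P$ be the projection of $S_t$ on $\mathcal F$, and let $J=\|P\|^2\ge\kappa^2$. For $f\perp P$, the variables $G[f]$ are independent of $(w^\star,G[P])$. Therefore
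$$\mathbb E[w^\star\mid\mathcal W]=\frac{G[P]}{1+\alpha J},\qquad \big\|\mathbb E[w^\star\mid\mathcal W]\big\|^2=\frac{\alpha J}{1+\alpha J}.\tag{6}$$

We add a basis of $G[\mathcal F]$ to the vectors multiplied by $X$ in this round. These are linear combinations of available vectors. Then $m_{t+1}=\mathbb E[w^\star\mid\mathcal W]$. It remains to arrange that $J=J_t$.

**Informed mode.** The variable $\omega_t$ differs from $Xm_t$ by an element of $\mathcal F$, so it is available. We add $S_t$ to $\mathcal F$, which gives $J=I(q_t)$.

**Linear mode.** Here $\mathcal F\subset\mathrm{span}(y,\omega[\mathcal U_t])$. We add $Xm_t$, so that $\omega_t\in\mathcal F$. Both $S_t$ and $y-\kappa\omega_t$ are orthogonal to $\omega[\mathcal U_t]$. Hence
$$P=\frac{\kappa(y-\kappa\omega_t)}{1-\kappa^2q_t},\qquad J=\frac{\kappa^2}{1-\kappa^2q_t}.$$

**Blind mode.** Write $\mathcal F=\mathcal F^0+\mathbb Ry$, where $\mathcal F^0$ is spanned by the available sample variables that have been multiplied. We carry the following induction hypothesis, which is empty at $t=0$.

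> There is a linear form $a$ on $\mathcal U_t$ such that $o[u]=\omega[u]+a(u)y$ equals $Xu$ modulo $\mathcal F^0$, and the $o[u]$ generate $\mathcal S_t$. Moreover $a(m_t)=\beta_tV_t$, and the restriction of $a$ to $m_t^\perp$ has squared norm $\tau_t$.

Let $v\perp m_t$ be a unit vector with $a(v)=\sqrt{\tau_t}$. Then $(o[m_t],o[v])$ is the observation $O$ of (2). If $\tau_t=0$, its second coordinate is pure noise and is omitted. The $o[u]$ with $u\perp m_t,v$ are independent of $(y,\omega_t,O)$. So for functions of $(y,\omega_t)$, conditioning on $\mathcal S_t$ is the same as conditioning on $O$.

Both labels have positive probability given $O$. Hence $\varepsilon_t>0$ and $y\notin\mathcal F^0$.

Add $\hat y_t=\mathbb E[y\mid O]$ and $\bar S_t=\mathbb E[S_t\mid O]$ to $\mathcal F^0$. By Lemma I.1 they are odd continuous functions of $O$, of at most linear growth. Now $\mathcal F$ is the orthogonal sum of $\mathcal F^0$ and $\mathbb R(y-\hat y_t)$, so
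$$P=\bar S_t+\beta_{t+1}(y-\hat y_t),\qquad J=K_t+\varepsilon_t\beta_{t+1}^2=J_t .$$

To propagate the hypothesis, write $\varepsilon=\varepsilon_t$, $\beta=\beta_{t+1}$, $V=V_{t+1}$ and $q=q_{t+1}$, and put $\chi=\xi[y-\hat y_t]/\sqrt\varepsilon$. By (4), $Xu=\omega[u]+a(u)y$ modulo $\mathcal F^0$, with
$$a(u)=\frac{\langle u,\chi\rangle}{\sqrt{\alpha\varepsilon}},\qquad u\in\mathcal U_{t+1}.$$
This extends the previous form because $y\notin\mathcal F^0$. Since $\mathcal F^0$ is $\mathcal S_t$-measurable, the $o[u]$ generate $\mathcal S_{t+1}$.

From $m_{t+1}=VG[P]$ we get $a(m_{t+1})=\beta V$. Next, the variable $G[y-\hat y_t]=\alpha\beta\varepsilon\,w^\star+\sqrt{\alpha\varepsilon}\,\chi$ is $\mathcal W$-measurable. Therefore
$$\chi-\mathbb E[\chi\mid\mathcal W]=-\beta\sqrt{\alpha\varepsilon}\,(w^\star-m_{t+1}).$$
As $\mathbb E[\chi\mid\mathcal W]\in G[\mathcal F]\subset\mathcal U_{t+1}$, it follows that
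$$\|a\|^2=\frac{\|\mathbb E[\chi\mid\mathcal W]\|^2}{\alpha\varepsilon}=\frac1{\alpha\varepsilon}-\beta^2V .\tag{7}$$
Subtract $a(m_{t+1})^2/q$ and use $V/q=1/(\alpha J_t)$. The squared norm of $a$ on $m_{t+1}^\perp$ is
$$\frac1{\alpha\varepsilon_t}-\frac{\beta_{t+1}^2V_{t+1}}{q_{t+1}}=\frac{K_t}{\alpha\varepsilon_tJ_t}=\tau_{t+1}.\tag{8}$$
This closes the induction.

**Conclusion.** The $\sigma$-fields increase, so $q_t$ is nondecreasing and $\varepsilon_t$ is nonincreasing. Every weight variable is measurable with respect to some $\mathcal W$, and (6) gives the first claim.

For the second claim, start from the empty program, so that only the added instructions are present. By induction, the multiplied sample vectors have the following forms.

- In the informed mode they are $y\varphi(yXu_1,\dots,yXu_k)$, by Lemma I.1(1).
- In the blind mode they are combinations of $y$ and of odd functions of $(Xu_1,\dots,Xu_k)$.
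- In the linear mode they are combinations of $y$ and of the $Xu_i$.

For odd $\varphi$ one has $X^\top\varphi(Xu_1,\dots)=A^\top\varphi(Au_1,\dots)$, and $X^\top y=A^\top\mathbf 1$. So all products have the form (5). ∎

The three recursions converge to $q_{\rm amp}$, $q_{\rm sq}$ and $q_{\log}$, which proves the lower bounds of Theorem 2.2. Linear programs are blind, and blind programs are informed. Hence $q_{\rm sq}\le q_{\log}\le q_{\rm amp}$.

## III Analysis of the recursion

### III.1 Fixed points

The map (2) is continuous in $(q,\beta,\tau,\alpha)$ for $0<q<1$, by Lemma I.1(1) and dominated convergence. The first step gives $(q_1,\beta_1,\tau_1)=\big(\frac{\alpha\kappa^2}{1+\alpha\kappa^2},\kappa,0\big)$. Hence each $\varepsilon_t$ is continuous in $\alpha$.

If $\varepsilon_\infty>0$, the state converges to a fixed point. Indeed, $\beta_{t+1}\varepsilon_t=b(y-\hat y_t)$. The form $b$ has squared norm at most $I(q_{\rm amp})$, and the martingale $\hat y_t$ converges in $L^2$. So $\beta_t$ converges, and then $\tau_t$ converges by (8).

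**Lemma III.1.** *At a fixed point of (2), $J=I(q)$ if and only if the teacher is logistic.*

*Proof.* At a fixed point, $I(q)-J=\mathbb E\,\mathrm{Var}(S-\beta y\mid O)$. Let $P(y\mid s)=\frac12(1+y\psi(s))$ and
$$C^\beta_y(o)=\mathbb E_z\Big[P(y\mid o+\sqrt Vz)\,\mathrm e^{-\beta y(o+\sqrt Vz)}\Big]=\mathrm e^{-\beta yo+\beta^2V/2}\,\mathcal Z(y,o-\beta Vy,V).$$
For every real $\beta$ this gives
$$S-\beta y=(\log C^\beta_y)'(\omega+\beta Vy).\tag{9}$$

Suppose $J=I(q)$. The first coordinate $O_1=\omega+\beta Vy$ has a positive density, and both labels are possible given $O$. Hence $(\log C^\beta_+)'=(\log C^\beta_-)'$ everywhere. The two functions $C^\beta_\pm$ agree at $0$ by symmetry, so they are equal. Gaussian convolution is injective on functions of exponential growth. Thus $P(1\mid s)\mathrm e^{-\beta s}=P(-1\mid s)\mathrm e^{\beta s}$ almost everywhere, that is, $\psi(s)=\tanh(\beta s)$.

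Conversely, let $\psi(s)=\tanh(\beta_0s)$. Then $F=(\log C^{\beta_0}_y)'$ does not depend on $y$. Also $1+VF'>0$, because it is a variance divided by $V$. By (9),
$$S=\beta_0y+F\big(O_1+(\beta_0-\beta)Vy\big).$$
The mean value theorem gives, for some $\zeta=\zeta(O)$,
$$\mathrm{Cov}(S,y\mid O)=\mathrm{Var}(y\mid O)\,\big[\beta_0+(\beta_0-\beta)VF'(\zeta)\big].$$
The equation $\beta'=\beta$ becomes
$$(\beta-\beta_0)\,\mathbb E\big[\mathrm{Var}(y\mid O)\,(1+VF'(\zeta))\big]=0 .$$
So $\beta=\beta_0$, and $S-\beta y$ is a function of $O$. ∎

### III.2 Proof of Theorem 3.1

Suppose $\varepsilon_\infty>0$. At the limiting fixed point, $q_{\log}/(1-q_{\log})=\alpha J$ and $q_{\log}\le q_{\rm amp}$. Therefore $q_{\log}=q_{\rm amp}$ exactly when $J=I(q_{\log})$, and Lemma III.1 applies.

Suppose $\varepsilon_\infty=0$. The most likely label $\tilde y$ given $O$ is wrong with probability at most $\varepsilon_t$. Predict $S$ by $f_{\rm out}(\tilde y,O_1-\beta V\tilde y,V)$, clipped to $[-M,M]$. This gives
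$$I(q_t)-J_t\le\mathbb E\,\mathrm{Var}(S_t\mid O)\le2\,\mathbb E(|S_t|-M)_+^2+8M^2\varepsilon_t .$$
Since $V_t\ge1-q_{\rm amp}$, the fourth moments of $S_t$ are bounded. Letting $t\to\infty$ and then $M\to\infty$ shows that $q_{\log}$ solves the first equation of (1). Hence $q_{\log}=q_{\rm amp}$.

The two statements on decodability rest on the following lemma.

**Lemma III.2.** *Let $\alpha<2$ or $\psi=\mathrm{sign}$. For each $\delta>0$, a fixed number of constant-step gradient steps on the logistic loss gives a vector $u$ such that, whp, at most $\delta n$ entries of $Au$ are below $1$.*

*Proof.* We first find $u^\circ$ with $\|u^\circ\|^2=O(d)$ and $\mathcal L(u^\circ)\le\delta n/8$ whp. For the sign teacher, a large multiple of $w^\star$ works.

For $\alpha<2$, the restriction of $A$ to $(w^\star)^\perp$ is a Gaussian matrix. Gardner's capacity formula [22] states that if $c\ge0$ and $\alpha\,\mathbb E(c+g)_+^2<1$, then whp some vector of norm $\sqrt d$ has all margins at least $c$. The condition holds for a small $c>0$, and we take a large multiple of this vector.

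With a sufficiently small constant step $\eta$, convexity and smoothness give
$$\mathcal L(w_T)\le\mathcal L(u^\circ)+\frac{\|u^\circ\|^2}{2\eta T}\le\frac{\delta n}4$$
for some $T$ independent of $d$. Each margin below $1$ costs more than $1/4$. ∎

This descent is a blind program, so $\mathrm{sign}(Xu)$ is $\mathcal S_t$-measurable for some $t$. Thus $\varepsilon_\infty\le4\delta$ for every $\delta>0$. ∎

### III.3 Proof of Theorem 3.2

The key is the two-sided bound
$$\Delta\exp\Big(-\frac1{\alpha\varepsilon_t}\Big)\ \le\ \varepsilon_{t+1}\ \le\ 8\exp\Big(-\frac{V_{t+1}}{2\alpha\varepsilon_t}\Big).\tag{10}$$
In its proof, $q,V,\beta,\tau$ carry the index $t+1$.

For the lower bound, reveal $s$. We have $\omega=qs+\sqrt{qV}g_1$ with $g_1$ independent of $(s,y)$. So $O$ becomes a Gaussian observation of $y$ with signal-to-noise ratio $\beta^2V/q+\tau$, which is $1/(\alpha\varepsilon_t)$ by (8). Let
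$$R(\gamma)=\mathbb E\,\mathrm{Var}(y\mid s,\sqrt\gamma\,y+g).$$
Its derivative is minus the mean square of this conditional variance [23]. The variance is at most $1$, so $R'\ge-R$. Since $R(0)=\Delta$, the bound follows.

For the upper bound, let $u$ be the unit vector with $a(u)=\|a\|$. The sign of $o[u]=\omega[u]+\|a\|y$ differs from $y$ with probability at most $2\mathrm e^{-\|a\|^2/2}$. By (7) and $\varepsilon_t\beta^2\le J_t$,
$$\|a\|^2\ge\frac{1-\alpha J_tV}{\alpha\varepsilon_t}=\frac V{\alpha\varepsilon_t}.$$
This proves (10).

**Location of the threshold.** If $\alpha\Delta\ge\mathrm e$, the lower bound gives $\varepsilon_t\ge\Delta/\mathrm e$ for all $t$, by induction. With Theorem 3.1, this yields $2\le\alpha_c\le\mathrm e/\Delta$.

**The jump.** Fix $\bar\alpha>\alpha_c$. For $\alpha\le\bar\alpha$ we have $V_t\ge1-q_{\rm amp}(\bar\alpha)$. The upper bound then provides $\varepsilon^\circ>0$ such that $\varepsilon_t<\varepsilon^\circ$ implies $\varepsilon_{t+1}\le\varepsilon_t/2$. Thus $\alpha\le\bar\alpha$ is decodable if and only if some $\varepsilon_t$ is below $\varepsilon^\circ$.

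By continuity of $\varepsilon_t$, the decodable set is open. No $\alpha\ge\alpha_c$ is therefore decodable, and Theorem 3.1 gives $e_{\log}>e_{\rm amp}$ there. Along decodable values $\alpha_k\uparrow\alpha_c$, left-continuity gives
$$e_{\log}(\alpha_k)=e_{\rm amp}(\alpha_k)\longrightarrow e_{\rm amp}(\alpha_c)<e_{\log}(\alpha_c).$$

**The right limit.** Let $1+\psi$ be log-concave and $\alpha_k\downarrow\alpha_c$. The corresponding fixed points have $\varepsilon\ge\varepsilon^\circ$ and $q$ bounded away from $0$ and $1$. By (8), $\beta$ and $\tau$ are bounded too. Any limit point is a fixed point at $\alpha_c$, and it has $q\le q_{\rm amp}(\alpha_c)$ because $q_{\rm amp}$ is continuous. Lemma III.1 excludes equality. ∎

### III.4 Proof of Theorem 3.3

For large $\alpha$ we work at the limiting fixed point, where $\varepsilon\ge\Delta/\mathrm e$ and $J\ge\kappa^2$. So both $V$ and $\gamma=1/(\alpha\varepsilon)$ tend to zero. Put $r=\beta V$ and $\mathbf a=(r/\sqrt q,\sqrt\tau)$. By (8),
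$$|\mathbf a|^2\le\gamma,\qquad r^2\le\gamma V .$$

**Limit of $\varepsilon$.** By (10), $\varepsilon\ge\Delta\mathrm e^{-\gamma}$. Also $O_1-s\to0$ in probability, so $\varepsilon\le\mathbb E(y-\psi(O_1))^2\to\Delta$. Hence $\varepsilon\to\Delta$.

**The term $K$ is negligible.** Rescale the observation to $N+\mathbf ay$, where $N=(\omega/\sqrt q,g)$ has the standard Gaussian density $\phi$ on $\mathbb R^2$. The density of the observation is
$$\rho(o)=\sum_y\phi(o-\mathbf ay)\,\mathcal Z(y,\sqrt q\,o_1-ry,V).$$
With $D(x)=\phi(x)\psi_V'(\sqrt q\,x_1)$, we have
$$\rho(o)\,\mathbb E[S\mid o]=\frac{D(o-\mathbf a)-D(o+\mathbf a)}2=-\frac12\int_{-1}^1\mathbf a\cdot\nabla D(o+\theta\mathbf a)\,d\theta .$$

Assume $\gamma\le1/4$. Since $|\psi_V'|\le V^{-1/2}$, the two factors $\mathcal Z$ in $\rho$ sum to at least $1-|r|/\sqrt V\ge1/2$. Hence, for $x=o+\theta\mathbf a$ with $|\theta|\le1$,
$$\rho(o)\ge\tfrac12\min_\pm\phi(o\pm\mathbf a)\ge\tfrac14\phi(x)\,\mathrm e^{-|x|}.$$
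Jensen's inequality in $\theta$ now gives
$$\begin{aligned}K&\le4\,\mathbb E\Big[\mathrm e^{|N|}\big(r\psi_V''(\omega)-(\mathbf a\cdot N)\psi_V'(\omega)\big)^2\Big]\\&\le\frac{8\gamma}V\,\mathbb E\Big[\mathrm e^{|N|}\big(V^2\psi_V''(\omega)^2+|N|^2V\psi_V'(\omega)^2\big)\Big].\end{aligned}$$

The quantities
$$\sqrt V\psi_V'(\omega)=\mathbb E_z[z\,\psi(\omega+\sqrt Vz)],\qquad V\psi_V''(\omega)=\mathbb E_z[(z^2-1)\,\psi(\omega+\sqrt Vz)]$$
are bounded. They tend to zero whenever $\psi$ is continuous at $N_1$. So $K=o(\gamma/V)$. Since $\gamma/V=(1+\alpha J)/(\alpha\varepsilon)=O(J)$, we obtain $K=o(J)$.

**Conclusion.** We have
$$\beta\varepsilon=\mathbb E[S(y-\hat y)]=\kappa-\mathbb E[\bar S\hat y]=\kappa+o(\sqrt J).$$
Inserting this in $J=K+\varepsilon\beta^2$ gives $J\to\kappa^2/\Delta$. The asymptotics of $e_{\log}$ follow from $e_{\log}=\frac1\pi\arctan\big((\alpha J)^{-1/2}\big)$.

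For the flipped teacher, $\Delta=4p(1-p)$ and $\kappa^2=\frac2\pi(1-2p)^2$. Moreover
$$I(q)=\mathbb E\,\frac{\psi_V'(\omega)^2}{1-\psi_V(\omega)^2}\ge\mathbb E\,\psi_V'(\omega)^2=\frac{\kappa^2}{\sqrt{1-q^2}} .$$
At $q_{\rm amp}$, equation (1) then gives $\sqrt V\le\sqrt2/(\alpha\kappa^2)$. Finally $e_{\rm amp}=\frac1\pi\arcsin\sqrt V\le\sqrt V/2$. ∎

## IV Reaching Bayes optimality

### IV.1 Computing with a single vector

Write $|w|=\|w\|/\sqrt d$. Let $c$ be a real number, and let $u$ be a random vector with $|u|$ bounded by a constant whp. The map $w\mapsto cw+u$ is *realizable* if, for all $R,\delta>0$, some schedule defines a map $\Phi$ with
$$\sup_{|w|\le R}|\Phi(w)-cw-u|\le\delta\quad\text{whp}.$$
Compositions of realizable maps are realizable.

Call $u$ *addable* if $w\mapsto w+u$ is realizable. A vector that is whp within $\delta$ of an addable vector, for every $\delta>0$, is itself addable.

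**Lemma IV.1.** *All scalings are realizable, and the addable vectors form a linear space. If a vector $u$ of a program is addable, so is $\nabla\mathcal L(u)$.*

*Proof.* Whp, $|\nabla\mathcal L(w)|\le C(1+|w|)$ for all $w$. For $c<1$, one step with $\lambda=(1-c)/\eta$ and $\eta\to0$ therefore realizes $w\mapsto cw$. Any $c\ge1$ is the product of $-c$ and $-1$. For $c\ne0$, scaling by $1/c$, adding $u$ and scaling by $c$ adds $cu$. This proves the first sentence.

For the second, fix a small $\eta$. Scale by $\eta$, add $u$, take one step (3) with rate $\eta$ and $\lambda=0$, subtract $u$, and scale by $1/\eta$. The result is
$$w-\nabla\mathcal L(u+\eta w+v_1)+v_2,$$
where the errors $|v_1|$ and $|v_2|$ can be made arbitrarily small once $\eta$ is fixed.

It remains to check that $\sup_{|v|\le\rho}|\nabla\mathcal L(u+v)-\nabla\mathcal L(u)|$ is small whp when $\rho$ is small. This is immediate if $\ell'$ is Lipschitz.

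Otherwise $\ell'$ is bounded and monotone. All but a fraction $O(\rho)$ of the entries of $Av$ are at most $\sqrt\rho$ in absolute value. At such an entry, $\ell'$ changes by at most $\ell'(z+\sqrt\rho)-\ell'(z-\sqrt\rho)$, where $z$ is the entry of $Au$. The mean square of this bound vanishes as $d\to\infty$ and then $\rho\to0$, because the limiting law of $Au$ gives no mass to the discontinuities of $\ell'$ (Sec. I.2). ∎

### IV.2 Synthesizing other nonlinearities

**Lemma IV.2.** *Let $h$ be a Borel function, odd or even, not almost everywhere zero, with $|h(z)|\le C\min(|z|,1)$. Let $\nu$ be a finite signed measure on $\mathbb R^k$ with the same parity and a finite first moment. If $\int h(\theta\cdot z)\,d\nu=0$ for all $\theta\in\mathbb R^k$, then $\nu$ is a multiple of $\delta_0$.*

*Proof.* Let $\nu_\theta$ be the image of $\nu$ under $z\mapsto\theta\cdot z$. By parity, $\int_{(0,\infty)}h(cx)\,d\nu_\theta(x)=0$ for all $c>0$. Integrate against $c^{-\zeta-1}dc$, with $0<\mathrm{Re}\,\zeta<1$. Fubini's theorem gives
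$$\Big(\int_0^\infty h(c)\,c^{-\zeta-1}dc\Big)\Big(\int_{(0,\infty)}x^\zeta\,d\nu_\theta(x)\Big)=0 .$$
Both factors are analytic in the strip. By uniqueness of the Mellin transform, the first is not identically zero. So the second vanishes, and $\nu_\theta=0$ on $(0,\infty)$.

By parity, every $\nu_\theta$ is concentrated at $0$. The Fourier transform of $\nu$ is therefore constant. ∎

By duality, the span of the functions $h(\theta\cdot z)$ approximates:

- **(a)** in $L^2(Q)$, every continuous function of at most linear growth that vanishes at $0$ and has the parity of $h$, for any law $Q$ with a finite second moment;
- **(b)** in the norm $\sup_z|\varphi(z)|/(1+|z|)$, every bounded continuous odd function, when $h$ is continuous and odd.

For (a), replace $Q$ by its symmetrization $\bar Q\ge Q/2$. Apply the lemma to $\nu=\varphi\,\bar Q$, where $\varphi$ has the parity of $h$, vanishes at $0$ and is orthogonal to the span. Statement (b) follows from the Hahn–Banach and Riesz theorems.

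### IV.3 Proof of Theorem 4.1

We show by induction that every weight vector of the program in Proposition II.1(2) is addable. Linear combinations are covered by Lemma IV.1, so only (5) needs attention. The vector $A^\top\mathbf 1$ is a multiple of $\nabla\mathcal L(0)$ and is addable.

For the square loss, $A^\top Au=\nabla\mathcal L(u)-\nabla\mathcal L(0)$, which settles the linear mode.

For an admissible loss, put
$$h_-(z)=\ell'(z)-\ell'(-z),\qquad h_+(z)=\ell'(z)+\ell'(-z)-2\ell'(0).$$
Both are bounded by $C\min(|z|,1)$. The odd function $h_-$ is not almost everywhere zero, since $\ell$ is convex and not affine. The even function $h_+$ is the derivative of $\ell(z)-\ell(-z)-2\ell'(0)z$. It is almost everywhere zero exactly when $\ell$ is of logistic type.

Let $u_1,\dots,u_k$ be addable vectors of the program. By Lemma IV.1, $A^\top h_\pm(\sum_i\theta_iAu_i)$ is addable for every $\theta$.

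Let $Q$ be the limiting law of $(Au_1,\dots,Au_k)$. Split $\varphi$ into a constant, an odd function, and an even function vanishing at $0$. The last part is absent in the blind mode. By (a), $\varphi$ is an $L^2(Q)$ limit of combinations of constants and of functions $h_\pm(\theta\cdot z)$. Only $h_-$ is needed in the blind mode.

By Lemma I.2 and the bound on $\|X\|_{\rm op}$, the vector (5) is approximated by addable vectors. It is therefore addable.

Thus $m_t$ is addable, in the mode that corresponds to $\ell$. Starting from $w_0=0$, some schedule ends arbitrarily close to $m_t$, whose error is $\frac1\pi\arccos\sqrt{q_t}$. Taking $t$ large proves Theorem 4.1. Since (3) is a gradient method, it also proves the upper bounds of Theorem 2.2. ∎

### IV.4 Proof of Theorem 4.3

Define addability with mini-batch schedules. The logistic gradient is Lipschitz, so a block can be skipped by taking a sufficiently small step on it. For the same reason, Lemma IV.1 holds for the gradient of each block $B$ and for every addable $u$, with no assumption on limiting laws.

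Let $A_B$ denote the rows of $A$ in the block $B$. By (b), the vector
$$A_B^\top\Psi(A_Bu_0,\dots,A_Bu_j)$$
is addable whenever the $u_i$ are addable and $\Psi$ is bounded, continuous and odd.

Consider an operation (5) of the informed program, with addable arguments $u_1,\dots,u_j$. By $W_2$ convergence we may clip $\varphi$ at an arbitrarily small cost, so assume that it is bounded.

Each block has sample ratio $\alpha/k<2$. Lemma III.2, applied to the block, gives a vector $u_0$ such that all but a fraction $\delta$ of the entries of $A_Bu_0$ are at least $1$. This vector is built from block gradients and linear combinations, so it is addable.

Let $c(x)=\min(\max(x,0),1)$ and
$$\Psi(z_0,z)=c(z_0)\,\varphi(z)-c(-z_0)\,\varphi(-z).$$
This function is bounded, continuous and odd, and it equals $\varphi(z)$ when $z_0\ge1$. Hence $A_B^\top\varphi(A_Bu_1,\dots,A_Bu_j)$ is within $O(\sqrt\delta)$ of an addable vector, for every $\delta$, and is addable.

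Summing over the blocks shows that (5) is addable. By induction, so is the vector $m_t$ of the informed program, whose error tends to $e_{\rm amp}(\alpha)$ as $t\to\infty$. ∎
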